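\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Wper}{W_{\mathrm{per}}}
\newcommand{\Dmag}{D_{\mathrm{mag}}}
\newcommand{\Tad}{\Theta_{\mathrm{ad}}}
\newcommand{\gav}{\gamma_{\mathrm{av}}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\osig}{\overline{\sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Optimal stability of time-periodic magneto-quasi-static fields in moving and deforming conductors}
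\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non linear, time-periodic eddy current equation which governs the cross-section of an electric machine. Cesarano, Dapogny and Gangl obtained its well-posedness, with an unspecified stability constant, for smooth motions and piecewise constant conductivities; their argument applies to volume preserving motions. We prove well-posedness for measurable conductivities, anisotropic material laws and possibly discontinuous velocities, under a one-sided bound on the expansion rate of the conductors. This bound may be arbitrarily large, and it need only be integrable in time; without integrability, uniqueness may fail. We also determine the optimal stability constant up to a polynomial factor: it grows like $e^\Lambda$, where $\Lambda$ is an explicit magnetic Reynolds number. Transients converge uniformly to the periodic regime, at a rate of order $e^{-\Lambda}$ which is optimal in the same sense. As an application, we prove that functionals such as the torque are Fr\'echet shape differentiable in the non linear regime, at any measurable design.
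\end{abstract}

\maketitle
\hrule
\tableofcontents
\vspace{-0.5cm}
\hrule
\bigskip

\section{Introduction}

\noindent An electric machine operates by moving conductors and ferromagnetic parts through a magnetic field. Its performance is assessed in the periodic regime which follows the start-up. Any simulation or optimal design procedure presupposes that this regime exists, is unique, and responds in a controlled way to changes in the data. In a cross-section $D$ of the device, the axial component $u$ of the vector potential solves
\begin{equation}\label{eq.main}
\sigma\left(\frac{\partial u}{\partial t}+v\cdot\nabla u\right)-\dv a(t,x,\nabla u)=f \ \text{ in } D,\qquad u=0 \ \text{ on }\partial D,
\end{equation}
where $\sigma$ is the conductivity, $v$ the velocity, $a$ the magnetic law and $f$ the impressed current. The equation is parabolic in the conductors and elliptic elsewhere, and the interface between the two regions moves.

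When the geometry is at rest, the periodic problem is solved by monotonicity, see \cite{BLS} and the recent treatment in \cite{ES}. Abstract equations with a degenerate, time-dependent coefficient in front of the time derivative are considered in \cite{Paronetto,Showalter}, under coercivity conditions. The linear problem for a rotating machine is analyzed in \cite{GGS}, where an extension to compressible deformations is anticipated but not carried out. The work closest to ours is that of Cesarano, Dapogny and Gangl \cite{CDG}. Their Theorem~4.1 asserts existence, uniqueness and Lipschitz dependence on $f$ for the non linear periodic problem, when magnets with constant conductivity and reluctivity are carried by a smooth periodic flow. The Lipschitz constant is not specified. They go on to calculate shape derivatives, by a formal argument in the non linear case.

The main obstacle to a general theory is the change of volume of the conductors. The energy balance of \eqref{eq.main} contains the production term $\frac12\int\sigma(\dv v)u^2$. In an initial value problem, Gronwall's lemma absorbs this term. In the periodic problem it does not, and monotonicity is lost when $\dv v$ is large. The change of variables in \cite[App.~B.3, Step~1]{CDG} is written without its Jacobian determinant, so that this term does not appear there. As it stands, that proof covers volume preserving motions, which include the rotations of practical interest.

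Related questions have been studied in other settings. Kaiser and Tilgner \cite{KT} prove exponential decay for the linear axisymmetric dynamo problem with smooth compressible flows, and give an example where the decay is very slow. Exponentially small eigenvalues of drift-diffusion operators are a classical phenomenon \cite{Friedman}. Symmetrization gives sharp comparison results for non degenerate equations with first order terms \cite{ALT}, and Faber--Krahn inequalities under a bound on the magnitude of the drift \cite{HNR}. We are not aware of sharp bounds in the presence of a moving insulating region.

This article removes the obstacle and measures its cost. Apart from mild qualitative conditions, we only assume that
$$
\frac{\partial\sigma}{\partial t}+\dv(\sigma v)\le\gamma(t)\,\sigma \quad\text{for some }\gamma\in L^1(0,T).
$$
For a conductivity carried by the flow, this means $\dv v\le\gamma$ in the conductors. In two dimensions, the decisive quantity is $\Lambda=\osig|D|\gav/(4\pi\unu)$, where $\gav$ is the mean of $\gamma$, $\osig$ bounds the conductivity and $\unu$ is the monotonicity constant of $a$. Our results hold in every dimension.
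\begin{itemize}
\item The periodic problem is well-posed for every value of $\Lambda$, with no regularity of the domain or of the phases. Up to a power of $1+\Lambda$ and a factor accounting for the oscillations of $\gamma$, the stability constant is at most $e^\Lambda/\unu$, and transients decay at least at a rate of order $e^{-\Lambda}$ (Theorem~\ref{th.main}).
\item Both exponentials are attained, including the numerical constant in $\Lambda$. For the stability constant, this already happens in the smooth setting of \cite{CDG}. Moreover, uniqueness may fail for $\gamma(t)=1/t$ (Propositions~\ref{prop.sharp} and~\ref{prop.nonuniq}).
\item Integral functionals of $u$ and $\nabla u$ are Fr\'echet shape differentiable for non linear laws and measurable designs (Theorem~\ref{th.shape}). This justifies and extends the formula in \cite[Prop.~4.2]{CDG}.
\end{itemize}
The proof of the first point uses truncations in the manner of De Giorgi, the logarithmic substitution of Moser \cite{Moser} and the level set inequality of Talenti \cite{Talenti}. The step which retains the sharp constant in spite of the insulators is a differential inequality for the logarithm of the amount of conductor above each level, see Lemma~\ref{lem.growth}.

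Section~\ref{sec.setting} describes the model and states the main theorem. Section~\ref{sec.examples} treats two academic examples which show its sharpness, and Section~\ref{sec.proof} contains its proof. Shape derivatives are the subject of Section~\ref{sec.shape}, and some open questions are listed in Section~\ref{sec.concl}. Two appendices collect the technical tools.

\section{Modeling of moving conductors and statement of the main result}\label{sec.setting}

\noindent We list our assumptions in Section~\ref{sec.hyp}, formulate the evolution problem in Section~\ref{sec.form}, and state its well-posedness in Section~\ref{sec.statement}.

\subsection{Description of the materials and of their motion}\label{sec.hyp}

\noindent Let $D\subset\R^d$, $d\ge1$, be a bounded open set, let $T>0$ and $Q=(0,T)\times D$. We equip $V=H^1_0(D)$ with the norm $\|\nabla\cdot\|_{L^2}$, and $Z=W^{1,1}_0(D)$ with the norm $\|\nabla\cdot\|_{L^1}$. By Poincar\'e's inequality, the product is continuous from $V\times V$ into $Z$. All the coefficients are defined for $t\in\R$ and are $T$-periodic.
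\begin{enumerate}
\item[(H1)] The function $\sigma:\R\times D\to[0,\osig]$ is Borel, $\sigma v\in L^\infty(Q)^d$, and $t\mapsto\sigma(t,\cdot)$ is Lipschitz from $\R$ into $Z^*$.
\end{enumerate}
As $Z$ is separable, $\sigma$ then has a weak-$*$ derivative $\dot\sigma(t)\in Z^*$ for a.e.\ $t$. Both $\dot\sigma$ and $\kappa:=\dot\sigma+\dv(\sigma v)$ are bounded in $Z^*$.
\begin{enumerate}
\item[(H2)] There is a non negative function $\gamma\in L^1(0,T)$ such that, for a.e.\ $t$ and all $0\le\psi\in Z$,
$$\langle\kappa(t),\psi\rangle\le\gamma(t)\int_D\sigma(t,x)\psi\,\d x.$$
\item[(H3)] The law $a:\R\times D\times\R^d\to\R^d$ is measurable, $a(\cdot,\cdot,0)\in L^2(Q)^d$, and for some $0<\unu\le\onu$,
$$
\big(a(t,x,\xi)-a(t,x,\xi')\big)\cdot(\xi-\xi')\ge\unu|\xi-\xi'|^2,\qquad |a(t,x,\xi)-a(t,x,\xi')|\le\onu|\xi-\xi'|.
$$
\end{enumerate}

\begin{remark}\label{rem.flow}
Let $\varphi_t$ be a smooth flow of diffeomorphisms of $\overline D$ with velocity $v$. Let $\hat\sigma\ge0$ be any bounded Borel function such that $\varphi_T=\Id$ on $\{\hat\sigma>0\}$, and set $\sigma(t,\varphi_t(y))=\hat\sigma(y)$. Then $\sigma(0,\cdot)=\sigma(T,\cdot)$, and a change of variables gives
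\begin{equation}\label{eq.transport}
\langle\dot\sigma,\psi\rangle=\int_D\sigma\,(v\cdot\nabla\psi+\psi\dv v)\,\d x.
\end{equation}
Hence {\rm(H1)} and {\rm(H2)} hold, with $\kappa=\sigma\dv v$. The laws $\nu(t,x,|\xi|)\xi$ of \cite{CDG} satisfy {\rm(H3)}, by the calculation in \cite[App.~B.2]{CDG}. Our assumptions also allow for conductors sliding against one another, and for conductivities which vary along trajectories.
\end{remark}

\subsection{Notations and mathematical formulation}\label{sec.form}

\noindent Let $I$ be an open interval. For $u\in L^2_{\rm loc}(I;V)$, we define the $V^*$-valued distribution
$$
\sigma\frac{\d u}{\d t}:=(\sigma u)'-\dot\sigma u+\sigma v\cdot\nabla u,\quad\text{where }\langle\dot\sigma u,w\rangle:=\langle\dot\sigma,uw\rangle .
$$
The last two terms belong to $L^2_{\rm loc}(I;V^*)$. By the product rule, $\sigma\frac{\d u}{\d t}=\sigma(\partial_tu+v\cdot\nabla u)$ when $u\in C^1(I;V)$. Solutions to \eqref{eq.main} on $I$ are sought in
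$$
W(I):=\big\{u\in L^2_{\rm loc}(I;V):\ (\sigma u)'\in L^2_{\rm loc}(I;V^*)\big\},
$$
the equation being understood in $L^2_{\rm loc}(I;V^*)$. We write $\Wper$ for the space of $T$-periodic elements of $W(\R)$. Equivalently, $u\in L^2(0,T;V)$, $(\sigma u)'\in L^2(0,T;V^*)$ and $(\sigma u)(0)=(\sigma u)(T)$, so that the end values are matched only in the conductors.

Let $\Ball_r$ be the ball with center $0$ and radius $r$, and define $R$ by $|\Ball_R|=|D|$. We set
\begin{equation}\label{eq.params}
\tau:=\frac{\osig R^2}{2d\,\unu},\qquad \gav:=\frac1T\int_0^T\gamma\,\d t,\qquad \Lambda:=\tau\gav,\qquad \omega:=\sup_{s\le t}\int_s^t(\gamma-\gav).
\end{equation}
Thus $\tau$ is a diffusion time, and $\Lambda$ is a magnetic Reynolds number built on the expansion rate. Note that $0\le\omega\le\int_0^T\gamma$, and that $\omega=0$ if $\gamma$ is constant. Until the end of Section~\ref{sec.proof}, the letters $C$ and $c$ denote positive constants which depend \emph{only on $d$}.

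\subsection{Well-posedness of the magneto-quasi-static problem}\label{sec.statement}

\begin{theorem}\label{th.main}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}[(i)]
\item For every $f\in L^2(0,T;V^*)$, extended by periodicity, \eqref{eq.main} has a unique solution $u\in\Wper$.
\item The solutions $u_1,u_2$ associated to two sources $f_1,f_2$ satisfy
\begin{equation}\label{eq.stab}
\unu\,\|u_1-u_2\|_{L^2(0,T;V)}\le C\,(1+\Lambda)^{2+\frac d2}\,e^{\Lambda+2\omega}\,\|f_1-f_2\|_{L^2(0,T;V^*)}.
\end{equation}
\item Let $\tilde u\in W((s_0,\infty))$ be any solution with the same source as $u$. For a.e.\ $s>s_0$ and a.e.\ $t\ge s+\tau$,
$$
\|(\tilde u-u)(t)\|_{L^\infty(D)}\le C(1+\Lambda)^{\frac{d+1}2}e^{\frac\omega2}\,e^{-\lambda(t-s)}\left(\frac1{\osig|D|}\int_D\sigma(s)\,(\tilde u-u)^2(s)\,\d x\right)^{\frac12},
$$
where
\begin{equation}\label{eq.rate}
\lambda:=\frac{c\,e^{-\Lambda}}{\tau\big(1+\omega+\log(1+\Lambda)\big)}.
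\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\noindent\begin{itemize}
\item The equation bounds $\sigma\frac{\d}{\d t}(u_1-u_2)$ in $L^2(0,T;V^*)$ by $\|f_1-f_2\|+\onu\|u_1-u_2\|$. With Remark~\ref{rem.flow}, this shows that Theorem~\ref{th.main} contains \cite[Th.~4.1]{CDG}, for all the motions allowed in its statement.
\item The estimates involve neither $\onu$, nor the size of $v$, nor the Lipschitz constant in {\rm(H1)}. Compression, shear and rotation may be arbitrarily fast. The period enters only through $\gav$ and $\omega$.
\end{itemize}
\end{remark}

The numbers $\Lambda$, $\omega$ and the above estimates are unchanged when $x$ and $t$ are rescaled and the equation is multiplied by a constant. In the proofs of Proposition~\ref{prop.sharp} and Theorem~\ref{th.main}, we may therefore assume that
\begin{equation}\label{eq.units}
\osig=\unu=\tau=1,\quad\text{so that}\quad R^2=2d\quad\text{and}\quad\gav=\Lambda.
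\end{equation}
In these units, $|D|$ and the constants in the Poincar\'e and Sobolev inequalities for $V$ depend only on $d$.

\section{Treatment of two academic examples}\label{sec.examples}

\noindent Before proving Theorem~\ref{th.main}, we examine its sharpness. Section~\ref{sec.trap} concerns the constants, and Section~\ref{sec.nonuniq} the integrability of $\gamma$.

\subsection{An expanding conductor}\label{sec.trap}

\noindent The first example realizes, with a moving magnet, the small eigenvalues studied in \cite{Friedman}.

\begin{proposition}\label{prop.sharp}
Let $D=\Ball_R$, $a(t,x,\xi)=\unu\xi$ and $\Lambda\ge1$. There is a ball $\Dmag\Subset D$ such that the following holds for $\sigma=\osig\mathbf 1_{\Dmag}$.
\begin{enumerate}[(i)]
\item There is a stationary velocity $v\in C_c^\infty(\Dmag)^d$ with $\dv v\le\Lambda/\tau$ such that, for every $T>0$, the periodic solution associated to some $f\ne0$ satisfies
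\begin{equation}\label{eq.lower}
\unu\,\|u\|_{L^2(0,T;V)}\ge c\,(1+\Lambda)^{-1-\frac d2}\,e^\Lambda\,\|f\|_{L^2(0,T;V^*)}.
\end{equation}
Moreover, the equation with $f=0$ has a solution $e^{-\lambda_*t}\phi(x)\ne0$ with $0<\tau\lambda_*\le C(1+\Lambda)^{1+\frac d2}e^{-\Lambda}$.
\item For every large enough $T$, depending on $\Lambda$ and $\tau$, the bound \eqref{eq.lower} is also achieved with a smooth $T$-periodic velocity supported in $\Dmag$, such that $\dv v\le\Lambda/\tau$, and whose flow satisfies $\varphi_T=\Id$.
\end{enumerate}
In both cases, {\rm(H1)--(H3)} hold with $\gamma\equiv\Lambda/\tau$ and $\omega=0$.
\end{proposition}

\begin{proof}
We use the units \eqref{eq.units}. Let $r=R\sqrt{\Lambda/(1+\Lambda)}$, pick $r_0\in(r,R)$ and set $\Dmag=\Ball_{r_0}$. Let $\zeta$ be smooth and non increasing, equal to $1$ on $[0,r]$ and to $0$ near $[r_0,\infty)$. The field $v_*(x)=\frac\Lambda d\zeta(|x|)x$ satisfies $\dv v_*\le\Lambda$ and $\sigma v_*=v_*=\nabla\Pi$, where $\Pi$ is radially non decreasing and equals $\Lambda|x|^2/R^2$ on $\Ball_r$. By Rellich's theorem, the minimum
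$$
\lambda_*=\min_{w\in V,\ \sigma w\ne0}\ \frac{\int_De^{-\Pi}|\nabla w|^2\,\d x}{\int_De^{-\Pi}\sigma w^2\,\d x}>0
$$
is attained at some $\phi$, which solves $\sigma v_*\cdot\nabla\phi-\Delta\phi=\lambda_*\sigma\phi$.

We test the quotient with $w=\min\big(1,\frac{R-|x|}{R-r}\big)$. Outside $\Ball_r$ we have $\Pi\ge\Lambda-1$, and $R-r\ge\frac R{2(1+\Lambda)}$, so the numerator is at most $C(1+\Lambda)e^{-\Lambda}$. On the ball of radius $R/\sqrt{1+\Lambda}\le r$ we have $\Pi\le1$, so the denominator is at least $c(1+\Lambda)^{-d/2}$. This gives the bound on $\lambda_*$. The function $u=\phi$ is the periodic solution for $f=\lambda_*\sigma\phi$, and $\|f\|_{V^*}\le C\lambda_*\|\phi\|_V$. This proves (i).

For (ii), fix $\varepsilon>0$ with $\varepsilon\|\dv v_*\|_{L^\infty}\le\Lambda$. Choose a smooth $1$-periodic function $\beta$ with mean zero, such that $-\varepsilon\le\beta\le1$ and $\beta=1$ on some open interval $I_0\subset(0,1)$. The velocity $v=\beta(t/T)v_*$ satisfies $\dv v\le\Lambda$. Its flow at time $t$ is that of $v_*$ at time $\int_0^t\beta(s/T)\,\d s$, whence $\varphi_T=\Id$. For $0\ne\psi\in C_c^\infty(I_0)$, the function $u=\psi(t/T)\phi$ is the periodic solution associated to
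$$f=\big(\lambda_*\psi(t/T)+T^{-1}\psi'(t/T)\big)\sigma\phi.$$
If $T\lambda_*\|\psi\|_{L^2}\ge\|\psi'\|_{L^2}$, then $\|f\|_{L^2(0,T;V^*)}\le C\lambda_*\|u\|_{L^2(0,T;V)}$, and \eqref{eq.lower} follows.
\end{proof}

\subsection{Loss of uniqueness for a non integrable rate}\label{sec.nonuniq}

\begin{proposition}\label{prop.nonuniq}
There are data which satisfy {\rm(H1)}, {\rm(H3)}, and the inequality in {\rm(H2)} with $\gamma(t)=1/t$ on $(0,T)$, for which \eqref{eq.main} with $f=0$ has a non zero solution in $\Wper$.
\end{proposition}

\begin{proof}
Let $(\lambda_1,\phi_1)$ be a Dirichlet eigenpair of $-\Delta$ in $D$. Take $v=0$, $a(t,x,\xi)=\xi$ and $\sigma=|\sin(\pi t/T)|$, with $T$ so small that $\beta:=\lambda_1T/\pi<1/2$. On $(0,T)$, we have $\dot\sigma/\sigma=\frac\pi T\cot\frac{\pi t}T\le\frac1t$. The function $u=\big(\cot\frac{\pi t}{2T}\big)^\beta\phi_1$ belongs to $L^2(0,T;V)$ and satisfies $\sigma\partial_tu=-\lambda_1u=\Delta u$. Hence $(\sigma u)'\in L^2(0,T;V^*)$. Since $\sigma u$ vanishes at $t=0$ and $t=T$, we conclude that $u\in\Wper$.
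\end{proof}

\section{Proof of the well-posedness theorem}\label{sec.proof}

\noindent We work in the units \eqref{eq.units}. After some preliminaries in Section~\ref{sec.prelim}, we establish the decay of fields without sources in Section~\ref{sec.free}, and we deduce Theorem~\ref{th.main} in Section~\ref{sec.end}. Throughout,
\begin{equation}\label{eq.delta}
\delta:=\frac1{1+\Lambda},\quad\text{so that}\quad\int_s^{s+\delta}\gamma\le1+\omega\quad\text{for all } s.
\end{equation}

\subsection{Mathematical preliminaries}\label{sec.prelim}

\noindent The following chain rule is proved in Appendix~\ref{app.tech}.

\begin{lemma}\label{lem.chain}
Let $\Phi\in C^1(\R)$ be non negative, with $\Phi'$ Lipschitz and of class $C^1$ outside a finite set. Let $k:I\to\R$ be Lipschitz with $\Phi(-k(t))=0$ for all $t$, and let $u\in W(I)$. Then $E(t)=\int_D\sigma\,\Phi(u-k)\,\d x$ has a locally absolutely continuous representative, and for a.e.\ $t\in I$,
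$$
E'\le\gamma E+\Big\langle\sigma\frac{\d u}{\d t},\Phi'(u-k)\Big\rangle-k'\int_D\sigma\,\Phi'(u-k)\,\d x.
$$
\end{lemma}

We always use this representative. In particular, $|u|_t:=\big(\int_D\sigma(t)u(t)^2\,\d x\big)^{1/2}$ is continuous in $t$, and it is a seminorm on $W(I)$ for every $t\in I$.

Suppose that $h\in W(I)$ satisfies
\begin{equation}\label{eq.structure}
\sigma\frac{\d h}{\d t}=\dv H+g,\qquad H\in L^2_{\rm loc}(I;L^2(D)^d),\qquad H\cdot\nabla h\ge|\nabla h|^2\ \text{ a.e.}
\end{equation}
By (H3), this is the case for the difference of two solutions to \eqref{eq.main}, with $g$ the difference of the sources. Lemma~\ref{lem.chain} with $\Phi(r)=r^2$ gives $\frac{\d}{\d t}|h|_t^2+\|h\|_V^2\le\gamma|h|_t^2+\|g\|_{V^*}^2$. Hence, for $s\le t$ in $I$,
\begin{equation}\label{eq.energy}
|h|_t^2+\int_s^t\|h\|_V^2\le e^{\int_s^t\gamma}\Big(|h|_s^2+\int_s^t\|g\|_{V^*}^2\Big).
\end{equation}
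We call $h$ \emph{source-free} on $I$ if \eqref{eq.structure} holds with $g=0$. Real multiples of a source-free field are source-free.

\subsection{A few properties of source-free fields}\label{sec.free}

\noindent In this section, $h$ is source-free on $(s_0,\infty)$ and $s>s_0$. We first show that $h$ becomes bounded, in the insulators as well as in the conductors, at a cost which is polynomial in $\Lambda$.

\begin{lemma}\label{lem.smooth}
There is a number $B=Ce^{\omega/2}(1+\Lambda)^{(d+1)/2}\ge1$ such that, for every $k_0\ge0$,
$$
h\le k_0+B\Big(\int_D\sigma(s)\,(h(s)-k_0)_+^2\,\d x\Big)^{1/2}\quad\text{a.e.\ in }(s+\delta,\infty)\times D.
$$
\end{lemma}

\begin{proof}
For $\beta\ge0$ to be chosen, we use the moving level $k(t)=k_0+\beta\min((t-s)_+,\delta)$. Let
$$z=(h-k)_+,\qquad E=\int_D\sigma z^2\,\d x,\qquad Y=\int_D\sigma z\,\d x,\qquad X=\|z\|_V^2 .$$
The value $E(s)$ does not depend on $\beta$. Lemma~\ref{lem.chain} with $\Phi(r)=r_+^2$ gives
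\begin{equation}\label{eq.levelE}
E'\le\gamma E-2k'Y-2X.
\end{equation}
H\"older's inequality for the measure $\sigma\,\d x$, between the exponents $1$ and $2+2/d$, and the embedding $V\subset L^{2+2/d}(D)$ give $E^{d+2}\le CY^2X^{d+1}$. Therefore $\beta^2E^{d+2}\le C(\beta Y+X)^{d+3}$.

Let $\alpha=1/(d+3)$ and $\tilde E(t)=e^{-\int_s^t\gamma}E(t)$. This function is non increasing, and by \eqref{eq.delta},
$$\tilde E'\le-c\,(\beta^2e^{-\omega})^\alpha\,\tilde E^{1-\alpha}\quad\text{on }(s,s+\delta).$$
If $\tilde E(s+\delta)>0$, integration yields $E(s)^\alpha>c\,\delta\,(\beta^2e^{-\omega})^\alpha$. This is false for $\beta^2=Ce^\omega\delta^{-(d+3)}E(s)$ with $C$ large. With this choice, $E$ vanishes on $[s+\delta,\infty)$. By \eqref{eq.levelE}, so does $X$, which means that $h\le k_0+\beta\delta$ there.
\end{proof}

The next lemma is the central estimate of the article.

\begin{lemma}\label{lem.growth}
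Let $K=\Lambda+6$ and $\eta=e^{-K}$. There is a time $t_*$, depending only on $d,\Lambda,\omega$ and satisfying $1\le t_*\le C(1+\omega+\log(1+\Lambda))$, with the following property. If $h\le1$ a.e.\ in $(s,\infty)\times D$, then $h\le1-\eta$ a.e.\ in $(s+t_*,\infty)\times D$.
\end{lemma}

\begin{proof}
We set
$$
m_0=\frac1{4B^2},\qquad m_1=\frac{m_0}K,\qquad t_1=1+\omega+\log\Big(1+\frac{|D|}{m_1}\Big),\qquad t_*=t_1+\delta,
$$
so that $t_*$ has the announced size. The function $\ell(r)=-\log(1-(1-\eta)r)$ satisfies $\ell''=(\ell')^2$, $\ell(0)=0$ and $\ell(1)=K$. For $t>s$, let
$$
w=\ell(h_+),\qquad q=\mathbf 1_{\{h>0\}}\,\ell'(h)^2\,H\cdot\nabla h,\qquad \mu(t,k)=|\{w(t,\cdot)>k\}| .
$$
Then $w(t)\in V$, $0\le w\le K$, and $q\ge|\nabla w|^2$. Moreover, $q$ is integrable on $(s,s+t_1)\times D$.\par\medskip

\noindent\textit{Step 1: We follow the amount of conductor above each level.}\par\medskip

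\noindent Let $\chi$ be smooth and non decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$, and let $\chi_\varepsilon=\chi(\cdot/\varepsilon)$. For $k\in[0,K]$, define
$$
m_\varepsilon(t,k)=\int_D\sigma\,\chi_\varepsilon(w-k)\,\d x,\qquad F_\varepsilon(t,k)=\int_D\chi_\varepsilon'(w-k)\,q\,\d x .
$$
For a.e.\ $t$, these functions are smooth in $k$, and
\begin{equation}\label{eq.signs}
0\le m_\varepsilon\le\mu\le|D|,\qquad\partial_km_\varepsilon\le0,\qquad F_\varepsilon\ge0,\qquad F_\varepsilon(t,K)=0 .
\end{equation}
We apply Lemma~\ref{lem.chain}, with zero shift, to $\Phi(r)=\chi_\varepsilon(\ell(r)-k)$, extended by $1$ for $r\ge1/(1-\eta)$. This function is smooth and vanishes for $r\le0$. For $r\le1$, it satisfies $\Phi''=(\chi_\varepsilon''+\chi_\varepsilon')(\ell-k)\,(\ell')^2$. Hence
$$
\partial_tm_\varepsilon\le\gamma m_\varepsilon-\int_D\Phi''(h)\,H\cdot\nabla h\,\d x=\gamma m_\varepsilon+\partial_kF_\varepsilon-F_\varepsilon .
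$$
We divide by $m_\varepsilon+m_1$ and integrate in time. For every $k\in[0,K]$, we obtain
$$
\int_s^{s+t_1}\frac{F_\varepsilon-\partial_kF_\varepsilon}{m_\varepsilon+m_1}\,\d t\le\Lambda t_1+\omega+\log\Big(1+\frac{|D|}{m_1}\Big)=(\Lambda+1)t_1-1 .
$$
By \eqref{eq.signs}, the term $\partial_kF_\varepsilon$ has a favorable sign once it is integrated in $k$:
$$
\int_0^K\frac{\partial_kF_\varepsilon}{m_\varepsilon+m_1}\,\d k=-\frac{F_\varepsilon(t,0)}{m_\varepsilon(t,0)+m_1}+\int_0^K\frac{F_\varepsilon\,\partial_km_\varepsilon}{(m_\varepsilon+m_1)^2}\,\d k\le0 .
$$
Fubini's theorem and the bound $m_\varepsilon\le\mu$ now give an inequality in which $\sigma$ no longer appears:
\begin{equation}\label{eq.key}
\int_s^{s+t_1}\int_0^K\frac{F_\varepsilon}{\mu+m_1}\,\d k\,\d t\le K\big((\Lambda+1)t_1-1\big).
\end{equation}

\noindent\textit{Step 2: We show that $\mu(t,K-2)<m_0$ on a subset of $(s,s+t_1)$ with positive measure.}\par\medskip

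\noindent Suppose instead that $\mu(t,K-2)\ge m_0$ for a.e.\ $t\in(s,s+t_1)$, and fix such a time. Then $\mu+m_1\le\frac{K+1}K\mu$ for $k\le K-2$. Since $q\ge|\nabla w|^2$, the Lebesgue differentiation theorem for the image of the measure $|\nabla w|^2\d x$ by $w$ gives
$$
\liminf_{\varepsilon\to0}F_\varepsilon(t,k)\ge F(k):=-\frac{\d}{\d k}\int_{\{w>k\}}|\nabla w|^2\,\d x\quad\text{for a.e.\ }k.
$$
We apply Fatou's lemma, then Lemma~\ref{lem.talenti} with $R^2=2d$:
$$
\liminf_{\varepsilon\to0}\int_0^K\frac{F_\varepsilon}{\mu+m_1}\,\d k\ge\frac K{K+1}\int_0^{K-2}\frac F\mu\,\d k\ge\frac{K(K-2)^2}{K+1}\ge K(K-5)=K(\Lambda+1).
$$
By Fatou's lemma in time, this contradicts \eqref{eq.key}.\par\medskip

\noindent\textit{Step 3: We pass from a small level set to a pointwise bound.}\par\medskip

\noindent Let $k_0=1-2\eta>0$. Where $h>k_0$, we have $e^{-w}<3\eta$, and so $w>K-2$. Step~2 thus provides a time $s'\in(s,s+t_1)$ such that
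$$\int_D\sigma(s')(h(s')-k_0)_+^2\,\d x\le4\eta^2m_0=\eta^2/B^2.$$
By Lemma~\ref{lem.smooth}, $h\le k_0+\eta=1-\eta$ after the time $s'+\delta\le s+t_*$.
\end{proof}

\begin{corollary}\label{cor.decay}
Let $\lambda\le1$ be given by \eqref{eq.rate}, with $c$ small enough. Then
$$
\|h(t)\|_{L^\infty(D)}\le2Be^{-\lambda(t-s)}|h|_s\ \text{ for a.e.\ }t\ge s+\delta,\qquad |h|_t\le CBe^{-\lambda(t-s)}|h|_s\ \text{ for all }t\ge s.
$$
\end{corollary}

\begin{proof}
Lemma~\ref{lem.smooth}, applied to $\pm h$, gives $|h|\le B|h|_s$ after the time $s+\delta$. Applying Lemma~\ref{lem.growth} repeatedly to multiples of $h$, we get $|h|\le(1-\eta)^nB|h|_s$ after the time $s+\delta+nt_*$. For a given $t$, we may take $n=\lfloor(t-s-\delta)/t_*\rfloor\ge(t-s)/t_*-2$. The first bound follows as soon as $\lambda\le\eta/t_*$. It implies the second one for $t\ge s+\delta$, and the remaining times are covered by \eqref{eq.delta} and \eqref{eq.energy}.
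\end{proof}

\subsection{Proof of Theorem~\ref{th.main}}\label{sec.end}

\noindent By moving $\dv a(\cdot,\cdot,0)$ to the right-hand side, we may assume that $a(\cdot,\cdot,0)=0$. We first prove \eqref{eq.stab} for two given solutions $u_1,u_2\in\Wper$. Let $h=u_1-u_2$ and $g=f_1-f_2$.\par\medskip

\noindent\textit{Step 1: We write a linear equation for $h$.}\par\medskip

\noindent Let $H=a(t,x,\nabla u_1)-a(t,x,\nabla u_2)$. Set $A=\I$ where $\nabla h=0$, and elsewhere
$$
A=\frac{(H\cdot\nabla h)\,\I+H\otimes\nabla h-\nabla h\otimes H}{|\nabla h|^2}.
$$
This matrix field is measurable, bounded and periodic. It satisfies $A\xi\cdot\xi\ge|\xi|^2$ and $A\nabla h=H$, so that $\sigma\frac{\d h}{\d t}-\dv(A\nabla h)=g$.\par\medskip

\noindent\textit{Step 2: We estimate $|h|_t$ by splitting the past of the source.}\par\medskip

\noindent Fix $t\in\R$. For $n\ge0$, let $z_n\in W(\R)$ be the solution to the same linear equation with source $g\mathbf 1_{(t-n\delta,\infty)}$ which vanishes before $t-n\delta$. By \eqref{eq.energy} and Lemma~\ref{lem.exist}, it exists and is unique up to any finite time, hence on $\R$. Let
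$$N(t)=\Big(\int_{t-\delta}^t\|g\|_{V^*}^2\Big)^{1/2}.$$
The source of $z_{n+1}-z_n$ is $g\mathbf 1_{(t-(n+1)\delta,\,t-n\delta)}$. Thus \eqref{eq.energy} gives $|z_{n+1}-z_n|_{t-n\delta}\le Ce^{\omega/2}N(t-n\delta)$. Both $z_{n+1}-z_n$ and $h-z_n$ are source-free after $t-n\delta$. Corollary~\ref{cor.decay} and the continuity of the seminorms in time then yield
$$
|z_{n+1}-z_n|_t\le CBe^{\omega/2}e^{-\lambda n\delta}N(t-n\delta),\qquad |h-z_n|_t\le CBe^{-\lambda n\delta}|h|_{t-n\delta}.
$$
The last quantity tends to $0$ as $n\to\infty$, because $s\mapsto|h|_s$ is continuous and periodic. As $|z_0|_t=0$, we obtain
$$
|h|_t\le CBe^{\omega/2}\sum_{n\ge0}e^{-\lambda n\delta}N(t-n\delta).
$$
The function $N$ is periodic, and $\int_0^TN^2=\delta\|g\|^2_{L^2(0,T;V^*)}$. Since $\lambda\delta\le1$, Minkowski's inequality gives
\begin{equation}\label{eq.L2}
\Big(\int_0^T|h|_t^2\,\d t\Big)^{1/2}\le\frac{CBe^{\omega/2}}{\lambda\sqrt\delta}\,\|g\|_{L^2(0,T;V^*)}.
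\end{equation}

\noindent\textit{Step 3: We recover the gradient and conclude.}\par\medskip

\noindent We write \eqref{eq.energy} on $(s,s+\delta)$ and integrate over $s\in(0,T)$:
$$
\delta\|h\|^2_{L^2(0,T;V)}\le e^{1+\omega}\Big(\int_0^T|h|_s^2\,\d s+\delta\|g\|^2_{L^2(0,T;V^*)}\Big).
$$
By \eqref{eq.L2}, the Lipschitz constant is therefore at most
$$
\frac{CBe^\omega}{\lambda\delta}\le Ce^{\Lambda+\frac32\omega}(1+\Lambda)^{\frac{d+3}2}\big(1+\omega+\log(1+\Lambda)\big)\le Ce^{\Lambda+2\omega}(1+\Lambda)^{2+\frac d2}.
$$
This proves \eqref{eq.stab}, and with it uniqueness. The constant is the same for all the laws with monotonicity constant $\unu$, so existence follows from Lemma~\ref{lem.exist}. Finally, (iii) is Corollary~\ref{cor.decay} for $\tilde u-u$. \qed

\section{Calculation of the shape derivative in the non linear context}\label{sec.shape}

\noindent We now apply Theorem~\ref{th.main} to optimal design. The result is stated in Section~\ref{sec.shapestat} and proved in Section~\ref{sec.shapeproof}. From here on, constants may depend on all the data, but not on the small deformation $\theta$.

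\subsection{Setting and statement of the result}\label{sec.shapestat}

\noindent Let $(\varphi_t)_{0\le t\le T}$ be a smooth flow of diffeomorphisms of $\R^d$ with velocity $v$, such that $\varphi_0=\Id$ and $\varphi_t(D)=D$. Let $\hat\sigma\ge0$ be a bounded Borel function on $D$, and let $D_c=\{\hat\sigma>0\}$. The admissible deformations form a subspace $\Tad\subset W^{1,\infty}(\R^d,\R^d)$ of fields vanishing outside $D$. For the deformed problem to be periodic, we require that $\varphi_T=\Id$ on $(\Id+\theta)(D_c)$ for all small $\theta\in\Tad$.

In the deformed design, the material point $y\in D$ occupies at time $t$ the position
$$x=X_\theta(t,y):=\varphi_t(y+\theta(y)).$$
The law $\hat a(t,y,x,\xi)$, the source $\hat f(t,y,x)$ and the cost density $j(t,y,x,r,\xi)$ are measurable in $(t,y)\in Q$, and of class $C^1$ in the other variables. We assume that $\hat a$ satisfies the two inequalities in (H3), and that for some non negative $g_0\in L^2(Q)$,
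\begin{equation}\label{eq.growthcond}
\begin{gathered}
|\hat a|+|\partial_x\hat a|\le C(g_0+|\xi|),\qquad|\hat f|+|\partial_x\hat f|\le Cg_0,\\
|j|+|\partial_xj|\le C(g_0+|r|+|\xi|)^2,\qquad|\partial_rj|+|\partial_\xi j|\le C(g_0+|r|+|\xi|).
\end{gathered}
\end{equation}
Let $y=y(t,x)$ be defined by $x=X_\theta(t,y)$. By Theorem~\ref{th.main} and Remark~\ref{rem.flow}, \eqref{eq.main} has a unique periodic solution $u_\theta$ for the data $\hat\sigma(y)$, $\hat a(t,y,x,\xi)$ and $\hat f(t,y,x)$. We consider
$$
J(\theta)=\int_Qj(t,y,x,u_\theta,\nabla u_\theta)\,\d x\,\d t .
$$
The motor of \cite{CDG} corresponds to $\hat a=\nu_\Omega(y,|\xi|)\xi-\mathbf 1_{\Dmag}(y)M^\perp(t,x)$, with a smooth magnetization $M$ and with $s\mapsto s\,\nu_\Omega(y,s)$ of class $C^1$ on $[0,\infty)$. The ferromagnetic phase $\Omega$ and the magnets $\Dmag$ need only be measurable. The torque, which is the integral of a quadratic form in $\nabla u$ over part of the air gap, is covered when the deformations vanish in this gap.

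We need one more functional space. For a function $U$ on $Q$, with Fourier coefficients $U^{(n)}$ in time, let
$$
[U]^2=2\pi\sum_{n\in\mathbb Z}|n|\int_D\hat\sigma\,|U^{(n)}|^2\,\d y,\qquad\mathcal E=\big\{U\in L^2(0,T;V):\ [U]<\infty\big\}.
$$
This is a Hilbert space for $\|U\|_{\mathcal E}^2=\|U\|_{L^2(0,T;V)}^2+[U]^2$, in which the $V$-valued trigonometric polynomials are dense. Let $\mathcal M$ be the Banach space of functions $\rho$ such that $\rho,\partial_t\rho\in L^\infty((0,T)\times D_c)$ and $\rho(0,\cdot)=\rho(T,\cdot)$ on $D_c$. Multiplication by $\rho\in\mathcal M$ is bounded on the periodic spaces $H^s_{\rm per}(0,T;L^2(D_c))$ for $s=0$ and $s=1$, hence for $s=1/2$. Consequently, the form
\begin{equation}\label{eq.brho}
b_\rho(U,P)=\int_Q\hat\sigma\rho\,\frac{\partial U}{\partial t}\,P\,\d y\,\d t\quad\text{extends to }\mathcal E\times\mathcal E,\text{ with }|b_\rho(U,P)|\le C\|\rho\|_{\mathcal M}\|U\|_{\mathcal E}\|P\|_{\mathcal E}.
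\end{equation}
In the statement below, capital letters denote transported functions, e.g.\ $P(t,y)=p(t,\varphi_t(y))$. The densities $\hat a$, $\hat f$, $j$ and their derivatives are evaluated at $y=\varphi_t^{-1}(x)$, $r=u_0$ and $\xi=\nabla u_0$.

\begin{theorem}\label{th.shape}
The function $U_0$ belongs to $\mathcal E$. With $\rho_0=\det\nabla\varphi_t$, there is a unique adjoint state $P\in\mathcal E$ such that
\begin{equation}\label{eq.adjoint}
\forall\,\Psi\in\mathcal E,\qquad b_{\rho_0}(\Psi,P)+\int_Q\Big([\partial_\xi\hat a]\nabla\psi\cdot\nabla p+\partial_rj\,\psi+\partial_\xi j\cdot\nabla\psi\Big)\,\d x\,\d t=0 .
\end{equation}
The function $J$ is Fr\'echet differentiable at $0$ in $\Tad$. Setting $\vartheta(t,\varphi_t(y))=[\nabla\varphi_t(y)]\theta(y)$ and $\dot\rho=\rho_0\,(\dv\vartheta)\circ\varphi_t\in\mathcal M$, its derivative is
\begin{multline}\label{eq.sd}
J'(0)(\theta)=b_{\dot\rho}(U_0,P)+\int_Q\Big(\big(j+\hat a\cdot\nabla p-\hat fp\big)\dv\vartheta+\big(\partial_xj+[\partial_x\hat a]^T\nabla p-p\,\partial_x\hat f\big)\cdot\vartheta\Big)\,\d x\,\d t\\
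-\int_Q\Big(\big(\partial_\xi j+[\partial_\xi\hat a]^T\nabla p\big)\cdot[\nabla\vartheta]^T\nabla u_0+\hat a\cdot[\nabla\vartheta]^T\nabla p\Big)\,\d x\,\d t .
\end{multline}
\end{theorem}

\begin{remark}
\noindent\begin{itemize}
\item The first term stands for $\int_Q\sigma(\dv\vartheta)\frac{\d u_0}{\d t}\,p$. The duality between $V^*$ and $V$ does not define this integral, because $\dv\vartheta$ is merely bounded. This is why $\mathcal E$ is introduced.
\item For the data of \cite[Prop.~4.2]{CDG}, \eqref{eq.sd} is the formula given there. The three additional terms in that formula add up to zero, since $\partial_t\vartheta+[\nabla\vartheta]v=[\nabla v]\vartheta$.
\item Step~2 below uses Kaplan's Hilbert transform argument \cite{Kaplan}. As in \cite{IKP}, and in the magnetostatic analysis \cite{GLLMS}, we never differentiate the state.
\end{itemize}
\end{remark}

\subsection{Proof of Theorem~\ref{th.shape}}\label{sec.shapeproof}

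\noindent The proof has four steps.\par\medskip

\noindent\textit{Step 1: We transport the problem to the reference configuration.}\par\medskip

\noindent Let $G_\theta=\nabla_yX_\theta$, and write
$$\rho_\theta:=\det G_\theta=\rho^1_\theta\rho^2_\theta,\qquad\rho^1_\theta(t,y)=\det\nabla\varphi_t(y+\theta(y)),\qquad\rho_\theta^2(y)=\det(\I+\nabla\theta(y)).$$
For small $\theta$, both factors are uniformly positive and bounded, and $\rho^1_\theta$ is uniformly Lipschitz. Since $\nabla\varphi_T=\I$ a.e.\ on $\{\varphi_T=\Id\}$, the functions $\rho_\theta$ and $1/\rho^1_\theta$ belong to $\mathcal M$. As $\varphi$ is smooth, the map $\theta\mapsto(X_\theta,G_\theta,\rho_\theta)$ is Fr\'echet differentiable at $0$ with values in $L^\infty(Q)\times L^\infty(Q)\times\mathcal M$. Its derivative is
\begin{equation}\label{eq.dergeo}
\big(\vartheta\circ\varphi_t,\ ([\nabla\vartheta]\circ\varphi_t)\,G_0,\ \dot\rho\big).
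\end{equation}

By \eqref{eq.transport}, the action of $\sigma\frac{\d u_\theta}{\d t}$ on a test function $w$ with compact support in $(0,T)$ is
$$-\int_Q\sigma u_\theta\,(\partial_tw+v\cdot\nabla w+w\dv v)\,\d x\,\d t.$$
By mollification in time, the weak formulation extends to all such $w$ in $L^2(0,T;V)\cap H^1(0,T;L^2(D))$. This class is preserved by the bi-Lipschitz change of variables $x=X_\theta(t,y)$. We have $\partial_tX_\theta=v\circ X_\theta$ and $\partial_t\rho_\theta=\rho_\theta(\dv v)\circ X_\theta$. Hence $U_\theta(t,y)=u_\theta(t,X_\theta(t,y))$ solves, on $(0,T)$,
\begin{equation}\label{eq.lagr}
\hat\sigma\rho_\theta\frac{\partial U_\theta}{\partial t}-\dv a_\theta(t,y,\nabla U_\theta)=f_\theta,
\end{equation}
where $a_\theta(t,y,\xi)=\rho_\theta G_\theta^{-1}\hat a(t,y,X_\theta,G_\theta^{-T}\xi)$ and $f_\theta=\rho_\theta\hat f(t,y,X_\theta)$. This equation is of the form \eqref{eq.main}, with conductivity $\hat\sigma\rho_\theta$ and zero velocity. It satisfies (H1)--(H3) uniformly in $\theta$, with a constant $\gamma$. We denote its periodic space by $\Wper^\theta$.

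Let us check that $U_\theta\in\Wper^\theta$. The periodic function $\sigma u_\theta$ is continuous in $V^*$, and bounded in $L^2(D)$ by Lemma~\ref{lem.chain}. It is thus weakly continuous in $L^2(D)$, and so is $\hat\sigma\rho_\theta U_\theta=\rho_\theta\,(\sigma u_\theta)\circ X_\theta$ on $[0,T]$. The latter function vanishes outside $D_c$. On $D_c$, the functions $X_\theta$ and $\rho_\theta$ take the same values at $t=0$ and $t=T$. The end values of $\hat\sigma\rho_\theta U_\theta$ therefore agree.\par\medskip

\noindent\textit{Step 2: We solve linear problems in $\mathcal E$.}\par\medskip

\noindent Let $A(t,y)$ be a measurable matrix field with $|A|\le C$ and $A\xi\cdot\xi\ge c|\xi|^2$. We claim that $\Wper^\theta\subset\mathcal E$, and that
$$
\langle\mathcal AU,\Psi\rangle=b_{\rho_\theta}(U,\Psi)+\int_QA\nabla U\cdot\nabla\Psi\,\d y\,\d t
$$
defines an isomorphism $\mathcal A:\mathcal E\to\mathcal E^*$, whose inverse is bounded uniformly in $\theta$ and $A$.

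Let $\mathcal H$ be the Fourier multiplier $i\operatorname{sgn}(n)$ in time, and let $\mathcal KU=(\mathcal HU)/\rho^1_\theta$. The operator $\mathcal K$ is uniformly bounded on $L^2(0,T;V)$ and on $\mathcal E$. By density, and since $\rho^2_\theta$ does not depend on time,
$$
b_{\rho_\theta}(U,U)=-\frac12\int_Q\hat\sigma\,\partial_t\rho_\theta\,U^2\,\d y\,\d t,\qquad b_{\rho_\theta}(U,\mathcal KU)=b_{\rho^2_\theta}(U,\mathcal HU)\ge c[U]^2 .
$$
Let $\mathcal A_N=\mathcal A+N\hat\sigma$. Choosing first $N$ large and then $\varepsilon$ small, we get $\langle\mathcal A_NU,U+\varepsilon\mathcal KU\rangle\ge c\|U\|_{\mathcal E}^2$, with $\Id+\varepsilon\mathcal K$ invertible on $\mathcal E$. By the Lax--Milgram lemma, $\mathcal A_N$ is an isomorphism with uniformly bounded inverse.

For smooth periodic $\Psi$, we have $b_{\rho_\theta}(U,\Psi)=-\int_Q\hat\sigma U\partial_t(\rho_\theta\Psi)$. Thus, for $U\in\mathcal E$ and $g\in L^2(0,T;V^*)$, the identity $\mathcal AU=g$ means exactly that $U$ belongs to $\Wper^\theta$ and solves the corresponding differential equation. The same holds for $\mathcal A_N$. For $N$ large, the differential equation associated to $\mathcal A_N$ has at most one solution in $\Wper^\theta$, as follows by integrating Lemma~\ref{lem.chain} with $\Phi(r)=r^2$ over a period. Any $U\in\Wper^\theta$ solves this equation for some $g\in L^2(0,T;V^*)$, and so $U=\mathcal A_N^{-1}g\in\mathcal E$.

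By Theorem~\ref{th.main}, $\mathcal A$ is injective. Given $g\in\mathcal E^*$, let $U^1=\mathcal A_N^{-1}g$, and let $U^2\in\Wper^\theta$ be the solution to $\mathcal AU^2=N\hat\sigma U^1$ given by Theorem~\ref{th.main}. Then $\mathcal A(U^1+U^2)=g$. Since $\mathcal A_NU^2=N\hat\sigma(U^1+U^2)$, the estimate \eqref{eq.stab} yields $\|U^2\|_{\mathcal E}\le C\|g\|_{\mathcal E^*}$. The claim is proved.

In particular, $U_\theta\in\mathcal E$. The problem \eqref{eq.adjoint} is governed by the transpose of $\mathcal A$ for $\theta=0$ and $A=\partial_\xi a_0(t,y,\nabla U_0)$, so it has a unique solution.\par\medskip

\noindent\textit{Step 3: We prove that $\|U_\theta-U_0\|_{\mathcal E}\le C\|\theta\|_{W^{1,\infty}}$.}\par\medskip

\noindent Take $A=\int_0^1\partial_\xi a_\theta\big(t,y,\nabla U_0+s\nabla(U_\theta-U_0)\big)\,\d s$. Subtracting the equations \eqref{eq.lagr} for $\theta$ and $0$, we find
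$$
\langle\mathcal A(U_\theta-U_0),\Psi\rangle=-b_{\rho_\theta-\rho_0}(U_0,\Psi)-\int_Q(a_\theta-a_0)(t,y,\nabla U_0)\cdot\nabla\Psi\,\d y\,\d t+\int_Q(f_\theta-f_0)\Psi\,\d y\,\d t .
$$
By \eqref{eq.growthcond} and \eqref{eq.brho}, the right-hand side is bounded by $C\|\theta\|_{W^{1,\infty}}\|\Psi\|_{\mathcal E}$. Step~2 gives the estimate.\par\medskip

\noindent\textit{Step 4: We expand the Lagrangian.}\par\medskip

\noindent We keep the adjoint state $P$ fixed, and define
\begin{gather*}
L(t,y,x,G,r,\xi)=\det G\,\Big(j(t,y,x,r,G^{-T}\xi)+\hat a(t,y,x,G^{-T}\xi)\cdot G^{-T}\nabla P-\hat f(t,y,x)P\Big),\\
\mathcal L(\theta,U)=b_{\rho_\theta}(U,P)+\int_QL(t,y,X_\theta,G_\theta,U,\nabla U)\,\d y\,\d t .
\end{gather*}
By \eqref{eq.lagr}, $J(\theta)=\mathcal L(\theta,U_\theta)$. The integrand $L$ is of class $C^1$ in $(x,G,r,\xi)$. Let $S=g_0+|P|+|\nabla P|+|r|+|\xi|$. For $G$ in a compact set of invertible matrices,
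$$|\partial_xL|+|\partial_GL|\le CS^2,\qquad|\partial_rL|+|\partial_\xi L|\le CS.$$
By dominated convergence, these derivatives depend continuously on $(X,G,U)\in L^\infty(Q)\times L^\infty(Q)\times L^2(0,T;V)$ near $(X_0,G_0,U_0)$, with values in $L^1(Q)$ and $L^2(Q)$ respectively. Hence the integral of $L$ is a $C^1$ function of $(X,G,U)$. Together with \eqref{eq.brho} and Step~1, this shows that $\mathcal L$ is Fr\'echet differentiable at $(0,U_0)$ in $\Tad\times\mathcal E$.

The adjoint equation \eqref{eq.adjoint} says that $\partial_U\mathcal L(0,U_0)=0$. Therefore,
$$
J(\theta)-J(0)=\partial_\theta\mathcal L(0,U_0)(\theta)+o\big(\|\theta\|_{W^{1,\infty}}+\|U_\theta-U_0\|_{\mathcal E}\big),
$$
and the remainder is $o(\|\theta\|_{W^{1,\infty}})$ by Step~3. By \eqref{eq.dergeo}, the derivatives of $\det G_\theta$ and $G_\theta^{-T}$ are $\rho_0\dv\vartheta$ and $-[\nabla\vartheta]^TG_0^{-T}$, where $\dv\vartheta$ and $\nabla\vartheta$ are evaluated at $x=\varphi_t(y)$. We insert them in $\partial_\theta\mathcal L(0,U_0)$ and return to the variable $x$, which gives \eqref{eq.sd}. \qed

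\section{Conclusion and perspectives}\label{sec.concl}

\noindent Under (H1)--(H3), the motion of the conductors cannot destroy the well-posedness of the periodic magneto-quasi-static problem. It affects our stability bounds only through the expansion rate. For a constant rate, Theorem~\ref{th.main} and Proposition~\ref{prop.sharp} show that the logarithm of the best constant in \eqref{eq.stab} is $\Lambda+O(\log\Lambda)$ as $\Lambda\to\infty$. The same theorem provides a rigorous basis for shape gradient methods in the saturated regime.

Several questions remain open. We have not determined the exact power of $1+\Lambda$ in \eqref{eq.stab}, nor the best dependence on $\omega$. Under the additional constraint $\varphi_T=\Id$, our lower bound is proved only for long periods. Finally, the argument relies on level sets of a scalar potential, so the three-dimensional vector equations with deforming conductors call for different ideas.

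\appendix

\section{A chain rule and a level set inequality}\label{app.tech}

\noindent The chain rule rests on the usual mollification argument for time-dependent degenerate equations, see \cite[Chap.~III]{Showalter} and \cite{Paronetto}.

\begin{proof}[Proof of Lemma~\ref{lem.chain}]
Since $-k(t)$ minimizes $\Phi$, we have $\Phi'(-k(t))=0$. Hence $\Phi'(u-k)\in V$ and $\Phi(u-k)\in Z$ for a.e.\ $t$. We shall prove that, in the sense of distributions on $I$,
\begin{equation}\label{eq.chainid}
E'=\langle\kappa,\Phi(u-k)\rangle+\Big\langle\sigma\frac{\d u}{\d t},\Phi'(u-k)\Big\rangle-k'\int_D\sigma\,\Phi'(u-k)\,\d x .
\end{equation}
The right-hand side is locally integrable, so the lemma then follows from (H2).

Assume first that $u\in C^1(I;V)$. The map $t\mapsto\psi(t):=\Phi(u(t)-k(t))$ is continuous into $Z$, and it is locally Lipschitz and a.e.\ differentiable into $L^1(D)$. We write
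$$E(t')-E(t)=\int_D(\sigma(t')-\sigma(t))\,\psi(t')\,\d x+\int_D\sigma(t)\,(\psi(t')-\psi(t))\,\d x.$$
By (H1), $E$ is locally Lipschitz and $E'=\langle\dot\sigma,\psi\rangle+\int_D\sigma\Phi'(u-k)(\partial_tu-k')\,\d x$ a.e. Adding and subtracting $\int_D\sigma v\cdot\nabla\psi\,\d x$ gives \eqref{eq.chainid}.

For general $u\in W(I)$, let $u_\varepsilon=\varrho_\varepsilon*u$ be a mollification in time. On compact subintervals of $I$,
$$
\sigma(t)\,\partial_tu_\varepsilon(t)=\big(\varrho_\varepsilon*(\sigma u)'\big)(t)+\int\varrho_\varepsilon'(t-s)\,(\sigma(t)-\sigma(s))\,u(s)\,\d s .
$$
By (H1), $\|(\sigma(t)-\sigma(s))u(s)\|_{V^*}\le C|t-s|\,\|u(s)\|_V$, while $\int|s\varrho_\varepsilon'(s)|\,\d s$ does not depend on $\varepsilon$. By Young's inequality, $\sigma\frac{\d u_\varepsilon}{\d t}$ is thus bounded in $L^2_{\rm loc}(I;V^*)$. It converges to $\sigma\frac{\d u}{\d t}$ in the sense of distributions, hence weakly in this space.

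On the other hand, $u_\varepsilon\to u$ in $L^2_{\rm loc}(I;V)$. It follows that $\Phi(u_\varepsilon-k)\to\Phi(u-k)$ in $L^1_{\rm loc}(I;Z)$, and that $\Phi'(u_\varepsilon-k)\to\Phi'(u-k)$ strongly in $L^2_{\rm loc}(I;V)$. For the last convergence, we use that $\nabla u=0$ a.e.\ where $u-k$ belongs to the exceptional finite set. We may therefore pass to the limit in \eqref{eq.chainid}.
\end{proof}

The next lemma is an integrated form of an inequality of Talenti \cite{Talenti}.

\begin{lemma}\label{lem.talenti}
Let $0\le w\in V$, $\mu(k)=|\{w>k\}|$ and $F(k)=-\frac{\d}{\d k}\int_{\{w>k\}}|\nabla w|^2\,\d x$. If $k_1>0$ and $\mu(k_1)>0$, then
$$\int_0^{k_1}\frac F\mu\,\d k\ge\frac{2d}{R^2}\,k_1^2 .$$
\end{lemma}

\begin{proof}
The isoperimetric inequality, the coarea formula and the Cauchy--Schwarz inequality give, for a.e.\ $k\in(0,k_1)$,
$$
d\,|\Ball_1|^{1/d}\mu^{1-1/d}\le\operatorname{Per}(\{w>k\})=-\frac{\d}{\d k}\int_{\{w>k\}}|\nabla w|\,\d x\le(-\mu')^{1/2}F^{1/2}.
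$$
Since $\mu^{2/d}$ is non increasing, we deduce that
$$
\int_0^{k_1}\frac\mu F\,\d k\le\frac1{d^2|\Ball_1|^{2/d}}\int_0^{k_1}\mu^{\frac2d-1}(-\mu')\,\d k\le\frac{|D|^{2/d}}{2d\,|\Ball_1|^{2/d}}=\frac{R^2}{2d}.
$$
We conclude with $k_1^2\le\int_0^{k_1}(F/\mu)\,\d k\,\int_0^{k_1}(\mu/F)\,\d k$.
\end{proof}

\section{Solvability of the space-time variational problems}\label{app.exist}

\noindent We use the following theorem of J.-L.~Lions, see \cite[\S III.2]{Showalter}. Let $\mathcal T$ be a subspace of a Hilbert space $\mathcal X$. Let $\mathcal B$ be a bilinear form on $\mathcal X\times\mathcal T$ such that, for each $w\in\mathcal T$, $\mathcal B(\cdot,w)$ is continuous and $\mathcal B(w,w)\ge\|w\|_{\mathcal X}^2$. Then, for every $f\in\mathcal X^*$, there is $u\in\mathcal X$ with $\mathcal B(u,w)=\langle f,w\rangle$ for all $w\in\mathcal T$.

We treat two versions of \eqref{eq.main} at once, both with $f\in L^2(I;V^*)$ and $u\in L^2(I;V)$.
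\begin{itemize}
\item In the periodic problem, $I=(0,T)$ and $u\in\Wper$.
\item In the problem starting from rest, $I=(s,s')$ is bounded, $u$ and $f$ are extended by $0$ for $t<s$, and $u\in W((-\infty,s'))$ solves the equation on $(-\infty,s')$.
\end{itemize}
Given $\unu$, we call a law admissible if it satisfies (H3) for some $\onu$, and $a(\cdot,\cdot,0)=0$.

\begin{lemma}\label{lem.exist}
Assume {\rm(H1)}, and consider either problem. Suppose that there is a constant $C_0$ such that, for every admissible law, any two solutions satisfy $\|u_1-u_2\|_{L^2(I;V)}\le C_0\|f_1-f_2\|_{L^2(I;V^*)}$. Then the problem has a solution for every admissible law and every source.
\end{lemma}

\begin{proof}
We begin with the law $\xi\mapsto N\xi$, where $N\ge\unu$ is large. Let $\mathcal X=L^2(I;V)$. Let $\mathcal T$ consist of the functions $w\in C^1(\overline I;V)$ with $w(0)=w(T)$ in the periodic case, and with $w(s')=0$ in the other. Define
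$$
\mathcal B(u,w)=\int_I\Big(\int_D\big(-\sigma u\,\partial_tw+\sigma(v\cdot\nabla u)\,w+N\nabla u\cdot\nabla w\big)\,\d x-\langle\dot\sigma,uw\rangle\Big)\d t .
$$
We integrate by parts in time in $\mathcal B(w,w)$. The end point terms have a non negative sum, so
$$\mathcal B(w,w)\ge\int_I\Big(N\|w\|_V^2-\frac12\langle\kappa,w^2\rangle\Big)\d t.$$
As $\kappa$ is bounded in $Z^*$, this is at least $\|w\|_{\mathcal X}^2$ for $N$ large. Lions' theorem gives $u\in\mathcal X$ whose extension, periodic or by zero, solves the equation in the sense of distributions. The equation itself then shows that $(\sigma u)'$ is locally square integrable in $V^*$.

Now let $a$ be admissible. The laws $a_r=(1-r)N\xi+ra$, $r\in[0,1]$, are admissible too. Suppose that the problem is solvable for $a_r$ and all sources, and let $\mathcal S_r$ be its solution operator, which is $C_0$-Lipschitz. The problem for $a_{r'}$ is equivalent to the fixed point equation
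$$
u=\mathcal S_r\Big(f+(r'-r)\dv\big(a(t,x,\nabla u)-N\nabla u\big)\Big)\quad\text{in }\mathcal X .
$$
Its right-hand side is a contraction when $|r'-r|\,C_0(\onu+N)<1$. Starting from $r=0$, we reach $r=1$ in finitely many steps.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALT} {\sc A.~Alvino, G.~Trombetti, and P.-L.~Lions}, {\em Comparison results for elliptic and parabolic equations via Schwarz symmetrization}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 7 (1990), pp.~37--65.

\bibitem{BLS} {\sc F.~Bachinger, U.~Langer, and J.~Sch\"oberl}, {\em Numerical analysis of nonlinear multiharmonic eddy current problems}, Numer. Math., 100 (2005), pp.~593--616.

\bibitem{CDG} {\sc A.~Cesarano, C.~Dapogny, and P.~Gangl}, {\em Space-time shape optimization of rotating electric machines}, Math. Models Methods Appl. Sci., 34 (2024), pp.~2647--2708. Numbering and comments refer to arXiv:2402.07017.

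\bibitem{ES} {\sc H.~Egger and A.~Schafelner}, {\em A parallel-in-time solver for nonlinear degenerate time-periodic parabolic problems}, arXiv:2502.21013, (2025).

\bibitem{Friedman} {\sc A.~Friedman}, {\em The asymptotic behavior of the first real eigenvalue of a second order elliptic operator with a small parameter in the highest derivatives}, Indiana Univ. Math. J., 22 (1973), pp.~1005--1015.

\bibitem{GGS} {\sc P.~Gangl, M.~Gobrial, and O.~Steinbach}, {\em A space-time finite element method for the eddy current approximation of rotating electric machines}, arXiv:2307.00278, (2023).

\bibitem{GLLMS} {\sc P.~Gangl, U.~Langer, A.~Laurain, H.~Meftahi, and K.~Sturm}, {\em Shape optimization of an electric motor subject to nonlinear magnetostatics}, SIAM J. Sci. Comput., 37 (2015), pp.~B1002--B1025.

\bibitem{HNR} {\sc F.~Hamel, N.~Nadirashvili, and E.~Russ}, {\em Rearrangement inequalities and applications to isoperimetric problems for eigenvalues}, Ann. of Math., 174 (2011), pp.~647--755.

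\bibitem{IKP} {\sc K.~Ito, K.~Kunisch, and G.~H.~Peichl}, {\em Variational approach to shape derivatives}, ESAIM Control Optim. Calc. Var., 14 (2008), pp.~517--539.

\bibitem{KT} {\sc R.~Kaiser and A.~Tilgner}, {\em The axisymmetric antidynamo theorem revisited}, SIAM J. Appl. Math., 74 (2014), pp.~571--597.

\bibitem{Kaplan} {\sc S.~Kaplan}, {\em Abstract boundary value problems for linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa, 20 (1966), pp.~395--419.

\bibitem{Moser} {\sc J.~Moser}, {\em A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math., 17 (1964), pp.~101--134.

\bibitem{Paronetto} {\sc F.~Paronetto}, {\em Existence results for a class of evolution equations of mixed type}, J. Funct. Anal., 212 (2004), pp.~324--356.

\bibitem{Showalter} {\sc R.~E.~Showalter}, {\em Monotone Operators in Banach Space and Nonlinear Partial Differential Equations}, American Mathematical Society, Providence, RI, 1997.

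\bibitem{Talenti} {\sc G.~Talenti}, {\em Elliptic equations and rearrangements}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 3 (1976), pp.~697--718.

\end{thebibliography}

\end{document}
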